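# The exact Hilbert norm risk of the trigonometric sieve estimator of a Poisson intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intensity of a Poisson process is estimated from $n$ independent trajectories by maximizing the likelihood over the trigonometric polynomials of degree $k$ which lie above a floor $a\ge0$. We ask what the floor, and the ceiling usually imposed with it, do to the error in $L^2$.

An inequality of M. Riesz type shows that no ceiling is needed. For deterministic $k\to\infty$ and $a\to0$, the estimator is consistent in $L^p$, $1\le p<\infty$, at every nonzero intensity in $L^p$ if and only if $k=o(n)$.

The floor does matter. Consider the maximal mean squared $L^2$ error on a periodic Hölder ball of smoothness $s>0$, with the best deterministic degree. For $a=0$ it has the minimax order $n^{-2s/(2s+1)}$ if the intensities have a fixed positive lower bound, but the exact order $n^{-s/(s+1)}$ if they may vanish. In the second case no deterministic floor brings it below the order $n^{-4s/(4s+3)}$, and for $s\le1$ the floor $k^{-2s/3}$ attains this order. At the intensity $|\sin\pi t|^\beta$, with $\beta>1$ not an even integer, the estimator without floor is slower than the orthogonal series estimator by a power of $n$, however the degree is selected.

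*Key words:* sieve estimation, Poisson process, nonnegative trigonometric polynomials.

*AMS subject classification:* Primary 62G05; Secondary 62M09, 42A10.

## I. Introduction

Among the simplest sieves in the sense of Grenander (1981) are the nonnegative trigonometric polynomials. Kallianpur & Selukar (1989) used them to estimate a Poisson intensity which is bounded and bounded away from zero. They confined the polynomials between a floor $k^{-q}$ and a ceiling $k^q$, and obtained rates of convergence in the norm of $L^2[0,1]$. In their argument $q$ is an auxiliary number, to be taken small.

The later theory of sieves works mainly with the Hellinger distance. It gives little information in the Hilbert norm unless the sieve is uniformly bounded, since a tall narrow peak is nearly invisible in one distance and large in the other. This leaves a natural question: *what do the two barriers actually do to the error in the Hilbert norm, and is there a right value of $q$?*

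We show that the ceiling is superfluous, because the estimator has no large peaks beyond those of the histogram. Small values of the intensity, on the other hand, do real damage, which a floor repairs only in part. The table gives the order of the maximal mean squared error on a periodic Hölder ball of smoothness $s$, with the best deterministic degree.

| Intensities | Floor | Exact order | Range |
|---|---|---|---|
| above a fixed $\delta\in(0,1/4]$ | none | $n^{-4s/(4s+2)}$ (minimax) | $s>0$ |
| nonnegative | none | $n^{-4s/(4s+4)}$ | $s>0$ |
| nonnegative | best possible, $q=2s/3$ | $n^{-4s/(4s+3)}$ | $s\le1$; a lower bound for all $s$ |

Section II contains the basic inequality, which is deterministic. Section III treats consistency and Section IV the rates. We end this section with the notation and an outline of the approach.

We regard $[0,1)$ as a circle and put $z=e^{2\pi it}$. Integrals without a differential are Lebesgue integrals, $|E|$ is the Lebesgue measure of $E$, and $\|\cdot\|=\|\cdot\|_2$. We write $c_j(\cdot)$ for Fourier coefficients, $P_m$ for the Fourier sum of degree $m$, and $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

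For $k\ge1$ let $T_k$ be the space of real trigonometric polynomials of degree at most $k$, and let
$$S_k(a)=\{f\in T_k:\ f\ge a\},\qquad S_k=S_k(0).$$
For a finite positive measure $\mu$ put
$$l(f,\mu)=\int\ln f\,d\mu-\int f .$$
This function is concave and upper semicontinuous on $S_k(a)$ and tends to $-\infty$ at infinity, so it attains its maximum.

Let $\mu_n$ be the average of the counting measures of $n$ independent Poisson processes with intensity $\theta\ge0$. The *sieve estimator* $\hat\theta=\hat\theta^{\,n}_{k,a}$ is any measurable maximizer of $l(\cdot,\mu_n)$ over $S_k(a)$. The version with a ceiling is discussed in Remark 4.1.

The likelihood equations say that $\hat\theta^{-1}\mu_n$, completed by a Lagrange multiplier, is a positive quadrature formula for $T_k$. Writing $\hat\theta-a=|Q|^2$, we can then express $Q$ as a Fourier sum of a measure whose local averages are controlled by the square root of the histogram. This gives the upper bounds. The lower bounds come from the slow decay of the kernel of a Fourier sum: a relative error made where $\theta$ is small is carried to places where $\theta$ is large.

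The letters $C$ and $c$ denote positive constants, independent of $n$, $k$, $a$ and $\delta$, which may change from line to line.

## II. The basic inequality

Put $N=k+1$ and divide the circle into the *cells* $I_j=[j/N,(j+1)/N)$. The *histogram* $H\mu$ of a measure $\mu$ is the function equal to $N\mu(I_j)$ on $I_j$.

**Theorem 2.1** *Let $\mu$ be any finite positive measure, let $H=H\mu$, and let $f$ maximize $l(\cdot,\mu)$ over $S_k(a)$. For $1\le p<\infty$ and every $\lambda\ge a$,*
$$\int_{\{f>\lambda\}}f^p\le C_p\Big(\lambda^p\,|\{f>\lambda\}|+\int_{\{H>\lambda\}}H^p\Big),\tag{2.1}$$
*where $C_p$ depends on $p$ alone. Moreover, with an absolute constant $C$,*
$$\|f\|_\infty\le a+C\ln^2(k+1)\,\|H\|_\infty .\tag{2.2}$$

**Corollary 2.1** *If $a=0$ and $1\le p<\infty$, then $c\|H\|_p\le\|f\|_p\le C_p\|H\|_p$.*

**Proofs:** We use four classical facts; see Zygmund (1968) and Garnett (1981).

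* (Fejér–Riesz) A nonzero $f\in S_k$ equals $|Q|^2$, where $Q=\sum_{j=0}^kq_jz^j$ has no zeros in the open unit disc. Then $|q_0|^2=\exp\int\ln f$.
* (Bernstein) A trigonometric polynomial $u$ of degree at most $k$ satisfies $\|u'\|_p\le2\pi k\|u\|_p$ for $p\ge1$.
* (M. Riesz) The projection $\Pi$ on the frequencies $0,\dots,k$ is bounded on $L^r$, $1<r<\infty$, uniformly in $k$.
* (John–Nirenberg) Let $\Phi_J$ be the mean of $\Phi$ over $J$. If $\int_J|\Phi-\Phi_J|\le b|J|$ for all intervals $J\subset[0,1)$, then $\int_J|\Phi-\Phi_J|^r\le C_rb^r|J|$ for all of them.

Call a positive measure $w$ *exact* if $\int u\,dw=\int u$ for all $u\in T_k$. The polynomial $(\sin\pi Nt/(N\sin\pi t))^2$ lies in $S_k$, has integral $1/N$, and is at least $4/\pi^2$ for $|t|\le1/(2N)$. Using its translates, we see that every exact measure satisfies
$$w(I_j)\le3/N.\tag{2.3}$$

For a complex trigonometric polynomial $u$ of degree at most $k$, let $u^*$ equal $\sup_{I_j}|u|$ on $I_j$. Since $\sup_{I_j}|u|\le N\int_{I_j}|u|+\int_{I_j}|u'|$, Bernstein's inequality and (2.3) give
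$$\|u^*\|_p\le8\|u\|_p,\qquad\int|u|^p\,dw\le3\cdot8^p\|u\|_p^p.\tag{2.4}$$

**Lemma 2.1** *Let $f$ be as in Theorem 2.1. There is a positive measure $\nu$, carried by $\{f=a\}$, such that $w=f^{-1}\mu+\nu$ is exact. In particular $fw=\mu+a\nu$.*

**Proof** Clearly $f>0$ $\mu$-a.e. For $u\in S_k$ compare $f$ with $f+\varepsilon u$ and let $\varepsilon\downarrow0$. By Fatou's lemma,
$$\Lambda(u):=\int u-\int(u/f)\,d\mu\ge0 .$$
For $u=f-a$ both signs of $\varepsilon$ are allowed, so $\Lambda(f-a)=0$. The functional $\Lambda$ is positive on $T_k$, which contains the constants. By the Hahn–Banach theorem it is represented by a positive measure $\nu$, and $\int(f-a)\,d\nu=0$. ∎

Let $D(t)=\sum_{j=0}^ke^{2\pi ijt}$, so that $\Pi\gamma(t)=\int D(t-y)\,d\gamma(y)$ for a complex measure $\gamma$.

**Lemma 2.2** *Let $U=H|\gamma|$ and $1<r<\infty$.*

*i) $\|\Pi\gamma\|_r\le C_r\|U\|_r$ and $\|\Pi\gamma\|_\infty\le C\ln(k+1)\|U\|_\infty$.*

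*ii) If $U\le b$, then $\int(|\Pi\gamma|-b)_+^r\le C_rb^r\,|\{|\Pi\gamma|>b\}|$.*

**Proof** Let $r'$ be the conjugate exponent. By (2.4) and the theorem of M. Riesz,
$$\Big|\int\bar\varphi\,\Pi\gamma\Big|=\Big|\int\overline{\Pi\varphi}\,d\gamma\Big|\le\int U\,(\Pi\varphi)^*\le C_r\|U\|_r\|\varphi\|_{r'}.$$
This is the first bound in (i). The second follows from $|D(t)|\le\min(N,1/(2|t|))$ for $|t|\le1/2$.

For (ii), fix $x\in I_0$ and let $\phi_x$ be the step function equal to $\Pi\gamma(x+j/N)$ on $I_j$. We claim that its mean oscillation over any interval $J$ is at most $Cb$.

Suppose first that $J$ is a union of cells. Write $\gamma=\gamma'+\gamma''$, where $\gamma'$ is the restriction of $\gamma$ to the concentric arc of length $\min(3|J|,1)$. By (2.4) and (i), the step function formed from $\gamma'$ has $L^2$ norm at most $Cb|J|^{1/2}$. At the points $t=x+j/N$ we have
$$D(t-y)=\frac{1-e^{2\pi iN(x-y)}}{1-e^{2\pi i(t-y)}},$$
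and the numerator does not depend on $j$. So, for two such points $t_1,t_2\in J$ and $y$ outside the larger arc,
$$|D(t_1-y)-D(t_2-y)|\le C|J|/\operatorname{dist}(y,J)^2.$$
Summing over the cells gives $|\Pi\gamma''(t_1)-\Pi\gamma''(t_2)|\le Cb$, and the claim holds for this $J$.

Any interval of length at least $1/N$ lies in a union of cells at most three times as long. A shorter one meets at most two adjacent cells, on which the values of $\phi_x$ differ by at most $Cb$ by the case just treated. This proves the claim.

The function $\Phi=(|\phi_x|-b)_+$ then also has mean oscillation at most $Cb$. Also $\int\Phi\le Cb$, by (2.4) and (i). Cover $E=\{\Phi>0\}$, up to a null set, by the maximal dyadic intervals $J$ with $|E\cap J|>|J|/4$. Either $J=[0,1)$, or $\Phi$ vanishes on at least half of $J$. In both cases $\Phi_J\le Cb$, so the John–Nirenberg inequality gives
$$\int_J\Phi^r\le C_rb^r|J|\le4C_rb^r|E\cap J|.$$
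Sum over $J$, and then average over $x\in I_0$. ∎

**Proof of Theorem 2.1:** Write $f-a=|Q|^2$, with $Q=0$ if $f\equiv a$. The function $y\mapsto D(t-y)Q(y)$ has frequencies in $[-k,k]$, and $Q$ vanishes $\nu$-a.e. Lemma 2.1 therefore gives
$$Q=\Pi\gamma,\qquad\gamma=Qw=(Q/f)\,\mu.\tag{2.5}$$
Since $|Q|\le\sqrt f$, the Cauchy–Schwarz inequality gives $|\gamma|(I_j)^2\le\mu(I_j)\,w(I_j)$. By (2.3),
$$H|\gamma|\le\sqrt{3H}.$$
Now (2.2) follows from Lemma 2.2 (i).

Let $\gamma_1$ and $\gamma_2$ be the restrictions of $\gamma$ to $\{H\le\lambda\}$ and $\{H>\lambda\}$. Put $Q_i=\Pi\gamma_i$, $r=2p$ and $b=2\sqrt\lambda$. By Lemma 2.2 (i),
$$\|Q_2\|_r^r\le C_p\int_{\{H>\lambda\}}H^p.$$
Where $|Q_1|>b$, either $f>\lambda$ or $|Q_2|>\sqrt\lambda$. Lemma 2.2 (ii) and Chebyshev's inequality thus yield
$$\int(|Q_1|-b)_+^r\le C_p\big(\lambda^p|\{f>\lambda\}|+\|Q_2\|_r^r\big).$$
Finally, $\sqrt f\le\sqrt a+|Q|\le3\sqrt\lambda+(|Q_1|-b)_++|Q_2|$. Integrating the $r$-th power over $\{f>\lambda\}$ gives (2.1). ∎

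**Proof of Corollary 2.1:** The upper bound is (2.1) with $\lambda=0$. For the lower bound, $\mu=fw$ and (2.3) give $H\le3f^*$, and (2.4) applies. ∎

## III. Consistency

The first result requires neither smoothness nor upper or lower bounds on the intensity.

**Theorem 3.1** *Let $1\le p<\infty$ and let $\theta\ge0$ be a nonzero element of $L^p$. Let $k=k_n\to\infty$ and $a=a_n\to0$ be deterministic. If $k_n/n\to0$, then $\|\hat\theta-\theta\|_p\to0$ a.s. Conversely, if $\|\hat\theta-\theta\|_1\to0$ in probability, then $k_n/n\to0$.*

For bounded intensities there is an inequality valid for all $n$ and $k$. Put $\theta_a=\max(\theta,a)$ and, for $g\in S_k(a)$,
$$b(g)=h^2(g,\theta_a)+\frac1a\int(g-a)(a-\theta)_+,$$
the last term being omitted when $a=0$.

**Theorem 3.2** *If $0\le\theta\le M$ and $0\le a\le M$, then, with an absolute constant $C$,*
$$E\|\hat\theta-\theta_a\|^2\le CM\Big(\inf_{g\in S_k(a)}b(g)+\frac kn\Big).$$

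**Comparison of results:** Karr (1987) proved $L^1$ consistency of a sieve estimator of an intensity. Kallianpur & Selukar (1989) obtained $L^2$ consistency for the trigonometric sieve. They assume upper and lower bounds on $\theta$, a rate of approximation, and $k$ of smaller order than $\sqrt n$. The density version of the estimator is used for circular data (Fernández-Durán (2004)). Barron & Sheu (1991) treat the different sieve in which $\ln f$ is a trigonometric polynomial, for smooth log-densities and $k^2=o(n)$.

General Hellinger bounds for sieve estimators of densities are given by Wong & Shen (1995), Birgé & Massart (1998) and Kaji (2026), and for convex models by Baraud & Birgé (2018). The direct passage from such a bound to the squared Hilbert norm costs a factor equal to the ceiling of the sieve. Theorem 2.1 removes that cost. Our own Hellinger bound, Lemma 3.1, is only a tool. It uses the device of shrinking a convex body towards one of its points, as in Blum & Kalai (1999) and in the logarithm-free entropy bound of Compton et al. (2026).

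The closest precedent for Theorem 2.1 known to us is due to Eggermont & LaRiccia (1999). They compare Good's penalized estimator pointwise with an estimator based on a positive kernel. Here the kernel oscillates and is not bounded in $L^1$. Fixed point equations for the root of a likelihood estimator, like (2.5), appear in de Montricher, Tapia & Thompson (1975) and Agarwal, Chen & Sarma (2017). Denisov (2016), following an idea of Bernstein, applies the theorem of M. Riesz to a fixed point equation for orthogonal polynomials.

**Proofs:** Fix a nonzero $g\in S_k(a)$ and an exact measure $\rho$. With $0/0=0$, define for $f\in S_k(a)$
$$\psi_f=\frac{f-g}{f+g},\qquad\Delta(f)=\int\frac{(f-g)^2}{f+g}\,d\rho,\qquad\Gamma(f)=\int(f-g)-2\int\psi_f\theta .$$

**Lemma 3.1** *Suppose that $\theta\,dt$ is at most $2g\,d\rho$ plus a positive measure of mass at most $B$, and that $\Gamma\ge\Delta/2-B$ on $S_k(a)$. Then, for $x>0$ and with an absolute constant $C$,*
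$$\Pr\{\Delta(\hat\theta)>C(B+(k+x)/n)\}\le2e^{-x}.$$

**Proof** Let $W(f)=\int\psi_f\,(d\mu_n-\theta\,dt)$. For $r>0$ let $K=\{f\in S_k(a):\Delta(f)\le r\}$. The function $\Delta$ is continuous and convex, vanishes at $g$, and satisfies
$$\Delta(f)\ge\int(f-3g).\tag{3.1}$$
So $K$ is a compact convex set with interior points in $T_k$.

Suppose $\Delta(\hat\theta)>r$, and take $f$ on the segment from $g$ to $\hat\theta$ with $\Delta(f)=r$. By concavity the likelihood is nondecreasing along this segment. Its derivative at $(f+g)/2$ gives $2\int\psi_f\,d\mu_n\ge\int(f-g)$, and hence
$$2\sup_KW\ge\Gamma(f)\ge r/2-B.\tag{3.2}$$

We now bound the supremum. Put $\alpha=1/200$, and for $f,\zeta\in K$ let $f_\zeta=(1-\alpha)f+\alpha\zeta$. Where $g>0$,
$$\phi:=\psi_{f_\zeta}-(1-\alpha)\psi_f-\alpha\psi_\zeta=\frac{2\alpha(1-\alpha)\,g\,(f-\zeta)^2}{(f+g)(\zeta+g)(f_\zeta+g)}.$$
We have $0\le\phi\le2$. Since $f_\zeta+g\ge(1-\alpha)g$, we also have
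$$g\phi\le\frac{4\alpha(f-\zeta)^2}{f+\zeta+2g}\le4\alpha\Big[\frac{(f-g)^2}{f+g}+\frac{(\zeta-g)^2}{\zeta+g}\Big].$$
Thus $\int\phi\,\theta\le16\alpha r+2B$, while $\int\phi\,d\mu_n\ge0$. It follows that
$$(1-\alpha)W(f)\le W(f_\zeta)-\alpha W(\zeta)+16\alpha r+2B.\tag{3.3}$$

Let $Y$ be the average of $\exp(\alpha n|W|)$ over $K$ with respect to Lebesgue measure. The map $\zeta\mapsto f_\zeta$ sends $K$ into itself with Jacobian $\alpha^{2k+1}$. Averaging (3.3) over $\zeta$ and using Jensen's inequality, we get
$$(1-\alpha)\sup_KW\le\frac{(2k+1)\ln(1/\alpha)+2\ln Y}{\alpha n}+16\alpha r+2B.$$
For $\zeta\in K$ we have $|\psi_\zeta|\le1$ and $\int\psi_\zeta^2\theta\le2r+B$. The exponential formula for Poisson processes gives
$$Ee^{\pm\alpha nW(\zeta)}=\exp\Big(n\int(e^{\pm\alpha\psi_\zeta}-1\mp\alpha\psi_\zeta)\theta\Big)\le e^{n\alpha^2(2r+B)}.$$
So, with probability at least $1-2e^{-x}$, we have $\ln Y\le n\alpha^2(2r+B)+x$. On that event
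$$\sup_KW\le r/9+3B+C(k+x)/n.$$
This contradicts (3.2) when $r$ is a large enough multiple of $B+(k+x)/n$. ∎

**Lemma 3.2** *For every nonzero $g\in S_k(a)$ and $x>0$,*
$$\Pr\{h^2(\hat\theta,\theta_a)>C(b(g)+(k+x)/n)\}\le2e^{-x}.$$

**Proof** Take Lebesgue measure for $\rho$ and put $\eta=|\sqrt g-\sqrt{\theta_a}|$. Then $\theta\le2g+2\eta^2$, and
$$\Gamma(f)=\Delta(f)+2\int\psi_f(g-\theta_a)+2\int\psi_f(a-\theta)_+.$$
For the first integral use
$$2|\psi_f||g-\theta_a|\le4|\psi_f|\sqrt g\,\eta+2\eta^2\le\tfrac12\psi_f^2g+10\eta^2.$$
For the second, when $a>0$, note that $f\ge a$ implies $2\psi_f\ge-(g-a)/a$. So Lemma 3.1 applies with $B=10\,b(g)$. It remains to use $h^2(\hat\theta,g)\le\Delta(\hat\theta)$ and the triangle inequality. ∎

**Proof of Theorem 3.2:** Put $H=H\mu_n$. Where $\hat\theta\le2M$, we have $(\hat\theta-\theta_a)^2\le6M(\hat\theta^{1/2}-\theta_a^{1/2})^2$. Where $\hat\theta>2M$, we have $(\hat\theta-\theta_a)^2\le\hat\theta^2$ and $M\le6(\hat\theta^{1/2}-\theta_a^{1/2})^2$. Hence (2.1), with $p=2$ and $\lambda=2M$, gives
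$$\|\hat\theta-\theta_a\|^2\le CMh^2(\hat\theta,\theta_a)+C\int_{\{H>2M\}}H^2.$$
Since $EH\le M$, the last integral is at most $4\|H-EH\|^2$, whose mean is at most $4NM/n$. Now integrate the bound of Lemma 3.2. By continuity of $b$, excluding $g=0$ does not change the infimum. ∎

The lower bounds will use the following consequence of Lemma 2.1. If $w$ and $\nu$ are the measures associated with $\hat\theta$, and $\varphi,g$ are trigonometric polynomials with $\varphi g\in T_k$, then
$$\int\varphi\,d\mu_n-\int\varphi g=\int\varphi(\hat\theta-g)\,dw-a\int\varphi\,d\nu.\tag{3.4}$$

**Proof of Theorem 3.1:** Let $\sigma_m$ denote the Fejér mean of degree $m$.

Suppose that $k/n\to0$. For $g=a+\sigma_k\theta$ we have $b(g)\le2(\|\sigma_k\theta-\theta\|_1+a)\to0$. Lemma 3.2 with $x=\sqrt n$ and the Borel–Cantelli lemma show that, a.s., $\hat\theta\to\theta$ in measure.

The counts $\xi_j=n\mu_n(I_j)$ are independent Poisson variables, and $E\exp(\xi_j-2E\xi_j)\le1$. So $Y_j=(\xi_j-2E\xi_j)_+$ satisfies
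$$\Pr\{Y_j>y\}\le e^{-y}.\tag{3.5}$$
For $N\le n$,
$$\|(H\mu_n-2H\theta)_+\|_p^p\le n^{-1}\sum_jY_j^p.$$
The right side has mean $O(N/n)$ and fourth central moment $O(n^{-2})$, so it tends to zero a.s. The functions $(H\theta)^p\le H(\theta^p)$ are uniformly integrable. Hence, a.s., so are the functions $(H\mu_n)^p$. By (2.1),
$$\limsup_n\int_{\{\hat\theta>\lambda\}}\hat\theta^p\le C_p\Big(\lambda^p|\{\theta\ge\lambda\}|+\sup_n\int_{\{H\mu_n>\lambda\}}(H\mu_n)^p\Big),$$
which tends to zero as $\lambda\to\infty$. Vitali's theorem gives convergence in $L^p$.

Conversely, suppose that $\|\hat\theta-\theta\|_1\to0$ in probability. Put $m=\lfloor k/2\rfloor$ and $g=\sigma_m\theta$. Apply (3.4) to the translates of the Fejér kernel of degree $m$. By (2.4),
$$\|\sigma_m\mu_n-\sigma_mg\|_1\le24\|\hat\theta-g\|_1+a.$$
Hence $\|\sigma_m\mu_n-\theta\|_1\to0$ in probability.

Assume that $m\ge\varepsilon n$ along a subsequence. Take $t$ such that $\theta(t)>0$ and the Hardy–Littlewood maximal function $\theta^\#(t)$ is finite. The Fejér kernel is at most $1/(4my^2)$ for $|y|\le1/2$. So the observations farther than $L/n$ from $t$ contribute at most $C\theta^\#(t)/(\varepsilon L)$ to the mean of $\sigma_m\mu_n(t)$. Choose $L=L(t)$ to make this at most $\theta(t)/4$.

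Independently, there is no observation within $L/n$ of $t$ with probability at least $e^{-2L\theta^\#(t)}$. Therefore
$$\Pr\{\sigma_m\mu_n(t)\le\theta(t)/2\}\ge\tfrac12e^{-2L\theta^\#(t)}$$
along the subsequence, for all $t$ in a set of positive measure. Then $E\int\min(1,|\sigma_m\mu_n-\theta|)$ does not tend to zero, a contradiction. ∎

## IV. Exact rates and the choice of the floor

Let $s=m+\alpha$, with $m\ge0$ an integer and $0<\alpha\le1$. For periodic $\theta$, let $\|\theta\|_{(s)}$ be the sum of $\|\theta\|_\infty$ and the Hölder constant of order $\alpha$ of $\theta^{(m)}$. For $0\le\delta\le1/4$ define
$$\Theta(s,\delta)=\{\theta:\ \theta\ge\delta,\ \|\theta\|_{(s)}\le1\},\qquad R_\delta(n,k,a)=\sup_{\theta\in\Theta(s,\delta)}E\|\hat\theta^{\,n}_{k,a}-\theta\|^2.$$
The orthogonal series estimator $P_k\mu_n$ has risk at most $C(k/n+k^{-2s})$ on each of these classes. It therefore attains the minimax order $n^{-2s/(2s+1)}$ whatever the value of $\delta$; see Kutoyants (1998) for the minimax theory. In the next two theorems, $k_0$ and all constants, including those implied by $\asymp$, depend on $s$ alone.

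**Theorem 4.1** *Let $s>0$ and $0\le a\le\delta\le1/4$. For all $n\ge1$ and $k\ge k_0$,*
$$R_\delta(n,k,a)\asymp\frac kn+\frac{k^{-2s}}{\delta+k^{-s}}.\tag{4.1}$$
*Consequently*
$$\inf_kR_\delta(n,k,0)\asymp\min\big\{n^{-s/(s+1)},\ \delta^{-1/(2s+1)}n^{-2s/(2s+1)}\big\}.$$

When the intensity may vanish, a positive floor introduces a bias of its own but reduces the second term of (4.1).

**Theorem 4.2** *Let $s>0$ and $0\le a\le1/4$. For all $n\ge1$ and $k\ge k_0$,*
$$R_0(n,k,a)\ge c\Big(\frac kn+a^2+\frac{k^{-2s}}{a+k^{-s}}\Big).\tag{4.2}$$
*Consequently $\inf_{k\ge1,\,a\ge0}R_0(n,k,a)\ge c\,n^{-4s/(4s+3)}$. If $s\le1$, the reverse of (4.2) holds with another constant, and this order is attained with $k\asymp n^{3/(4s+3)}$ and $a=k^{-2s/3}$.*

The least favourable intensities in these theorems depend on $k$. The next result shows that a loss also occurs at a fixed elementary intensity, and that no rule for selecting $k$ avoids it.

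**Theorem 4.3** *Let $\theta(t)=|\sin\pi t|^\beta$, where $\beta>1$ is not an even integer. There is $c=c(\beta)>0$ such that*
$$\Pr\Big\{\inf_{k\ge1}\|\hat\theta^{\,n}_{k,0}-\theta\|^2\ge c\,n^{-(\beta+2)/(\beta+3)}\Big\}\to1.$$

For this intensity the orthogonal series estimator attains the risk $O(n^{-(2\beta+1)/(2\beta+2)})$, by (4.4) below. That is smaller by a power of $n$ for every $\beta>1$.

**Remark 4.1:** Suppose that a ceiling $k^q$, $q>0$, is added to the sieve. Let $\theta\le M$, $a\le1$ and $k_1(q,M)\le k\le n$. By (3.5),
$$\Pr\{\|H\mu_n\|_\infty>2M+y\}\le Ne^{-ny/N}.$$
Take $y=ck^q/\ln^2(k+1)$. By (2.2), outside an event whose probability is smaller than any power of $1/n$, all maximizers over $S_k(a)$ lie below the ceiling. The two sieves then have the same maximizers. The exceptional event contributes negligibly to either risk, since the norms of both estimators have moments bounded by powers of $n$. So in this range the direct half of Theorem 3.1, and for large $n$ the bounds (4.1) and (4.2) with the reverse of (4.2) for $s\le1$, also hold with the ceiling.

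**Comparison of results:** For intensities bounded away from zero and $s>1$, Theorem 4.3 of Kallianpur & Selukar (1989) gives the almost sure rate $n^{-\gamma}$ in norm for each $\gamma<(s-1)/(2s+2)$. Theorem 4.1 and Remark 4.1 give the optimal exponent $s/(2s+1)$, in mean square, for every $s>0$. They also show that a lower bound on the intensity is not a mere technical assumption.

Likelihood estimators are known to be suboptimal on models whose entropy is too large (Birgé & Massart (1993)), and sieves are the usual remedy. The loss found here is of another kind. It occurs within a finite dimensional sieve that approximates $\theta$ at the optimal rate, and it is entirely due to bias. We know of no earlier result of this type for the trigonometric sieve. We do not determine the best floor for $s>1$, nor do we claim that the exponent in Theorem 4.3 is sharp.

**Proofs:** The first lemma transfers a lower bound on the bias to the estimator.

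**Lemma 4.1** *Let $\theta\le1$ be nonzero, and suppose that $\theta\,dt=g\,dw$ with $g\in S_k(a)$ and $w$ exact. If $x>0$ and $k+x\le n$, then with probability at least $1-2e^{-x}$,*
$$\|\hat\theta-\theta\|_1\ge\tfrac12\|g-\theta\|_1-C\sqrt{(k+x)/n}.$$

**Proof** Take $\rho=w$. By exactness, $\Gamma(f)=\int(f-g-2\psi_fg)\,dw=\Delta(f)$, so Lemma 3.1 applies with $B=0$. Also $\int g=\int\theta\le1$. By the Cauchy–Schwarz inequality and (3.1), with the stated probability,
$$\int|\hat\theta-g|\,dw\le\{\Delta(\hat\theta)(\Delta(\hat\theta)+4)\}^{1/2}\le C\sqrt{(k+x)/n}.$$
On $\{\theta>g\}$ we have $dt\le dw$. Hence
$$\tfrac12\|g-\theta\|_1=\int(\theta-g)_+\le\|\theta-\hat\theta\|_1+\int|\hat\theta-g|\,dw.\qquad∎$$

The next lemma constructs the least favourable intensities. A small oscillation just above the degree of the sieve is placed where the intensity is low. The maximizer of the likelihood responds with an oscillation over the whole circle.

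**Lemma 4.2** *For $k\ge k_0$ and $0\le\delta\le1/4$ there are $\theta\in\Theta(s,\delta)$, $g\in S_k(\delta)$ and an exact measure with density $w$, such that $\theta=gw$ and*
$$\|g-\theta\|_1\ge c\,k^{-s}(\delta+k^{-s})^{-1/2}.$$

**Proof** Fix an integer $d\ge s$ and nonzero real periodic $C^\infty$ functions $\xi$ and $\chi$ with disjoint supports. Scale $\xi$ so that $\|\xi^{2d}\|_{(s)}\le1/9$. Let $\xi_k=P_{\lfloor k/2d\rfloor}\xi$ and $\chi_k=P_k\chi$. These converge to $\xi$ and $\chi$, with all their derivatives, faster than any power of $1/k$.

Write $\chi_k=\chi_++\chi_-$, where $\chi_+$ contains the frequencies $0,\dots,k$ and $\chi_-$ the frequencies $-k,\dots,-1$. Both parts, and each of their derivatives, are bounded uniformly in $k$. Put
$$\tau=2\delta+k^{-s},\qquad G=\tau+\xi_k^{2d}=|Q|^2,$$
where $Q$ is the Fejér–Riesz factor. It has no zeros in the closed disc.

All derivatives of $y\mapsto\ln(1+y^{2d})$ are bounded, and $\tau^{-1/(2d)}\le k^{1/2}$. So for $j\ge1$ the $j$-th derivative of $\ln G$ is $O(k^{j/2})$. Up to a constant, $2\arg Q$ is the conjugate function of $\ln G$, and the conjugate of a function $v$ is bounded by $C\|v'\|_\infty$. Thus the $j$-th derivative of $\ln Q$ is $O(k^{(j+1)/2})=O(k^j)$, and
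$$|(Q^{\pm1})^{(j)}|\le C_jk^j|Q|^{\pm1}.\tag{4.3}$$

Let $\eta=\varepsilon k^{-s}\tau^{-1/2}$, where $\varepsilon=\varepsilon(s)$ is small, and define
$$g=G+\eta\operatorname{Re}(z^{k+1}\chi_-\bar Q),\qquad w=1+\eta\operatorname{Re}(z^{k+1}\chi_+/Q),\qquad\theta=gw.$$
The frequencies of $z^{k+1}\chi_-\bar Q$ lie in $[1-k,k]$, so $g\in T_k$. Since $\eta\le\varepsilon\sqrt\tau\le\varepsilon|Q|$, both $g/G$ and $w$ lie in $[3/4,5/4]$ for small $\varepsilon$. In particular $g\ge\delta$ and $\theta\ge\delta$. The frequencies of $z^{k+1}\chi_+/Q$ exceed $k$, so $w\,dt$ is exact.

Multiplying out, and using $G/Q=\bar Q$, we find
$$\theta-G=\eta\operatorname{Re}(z^{k+1}\chi_k\bar Q)+\eta^2\operatorname{Re}(z^{k+1}\chi_-\bar Q)\operatorname{Re}(z^{k+1}\chi_+/Q).$$
Because $|Q|\le\sqrt\tau+|\xi_k|^d$ and the supports of $\xi$ and $\chi$ are disjoint, $|\chi_k^{(j)}Q|\le C_j\sqrt\tau$ for each $j\ge0$. Also $\eta\sqrt\tau=\varepsilon k^{-s}$ and $\eta^2\le\varepsilon^2k^{-s}$. By (4.3) and Leibniz's rule,
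$$\|(\theta-G)^{(j)}\|_\infty\le C_j\varepsilon k^{j-s},\qquad j\ge0.$$
Use $j=m$ for increments longer than $1/k$, and $j=m+1$ for shorter ones. This gives $\|\theta-G\|_{(s)}\le C\varepsilon$. For large $k$ we have $\|G\|_{(s)}\le3/4$, so $\theta\in\Theta(s,\delta)$ if $\varepsilon$ is small.

Finally, $\theta-g=\eta(g/G)V$, where $V=\operatorname{Re}(z^{k+1}\chi_+\bar Q)$ is bounded uniformly in $k$ and $\delta$. The function $z^{k+1}\chi_+\bar Q$ has only positive frequencies, so
$$2\|V\|^2=\int|\chi_+|^2G\ge\int|\chi_+|^2\xi_k^{2d}.$$
As $k\to\infty$, $\chi_+$ converges uniformly to a nonzero function of the Hardy class $H^2$. Such a function vanishes only on a null set. Hence the right side has a positive limit, and $\|V\|_1\ge\|V\|^2/\|V\|_\infty\ge c$. ∎

**Proof of Theorem 4.1:** By Jackson's theorem there is $u\in T_k$ with $\|u-\theta\|_\infty\le C_sk^{-s}$. Then $g=u+2C_sk^{-s}$ satisfies $g\ge\theta+C_sk^{-s}$. Since $a\le\delta\le\theta$,
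$$b(g)\le\int(g-\theta)^2/g\le Ck^{-2s}/(\delta+k^{-s}).$$
Theorem 3.2 gives the upper bound.

For the lower bound take first $\theta\equiv1$, and use (3.4) with $g=1$ and $\varphi\in T_k$. On the support of $\nu$ we have $\hat\theta=a$, so that $a\le|\hat\theta-1|$ there. By (2.4),
$$\Big|\int\varphi\,d\mu_n-\int\varphi\Big|\le2\int|\varphi||\hat\theta-1|\,dw\le C\|\varphi\|\,\|\hat\theta-1\|.$$
Thus, for any $a\le1/4$,
$$E\|\hat\theta-1\|^2\ge c\,E\|P_k\mu_n-1\|^2=c(2k+1)/n.$$

This suffices unless $k/n$ is less than a small multiple of the second term of (4.1). In that case take $\theta$ from Lemma 4.2 and apply Lemma 4.1 with $x=2$. With probability greater than $1/2$,
$$\|\hat\theta-\theta\|\ge\|\hat\theta-\theta\|_1\ge ck^{-s}(\delta+k^{-s})^{-1/2},$$
which proves (4.1).

For $k<k_0$ the risk is bounded below, since the class contains $\frac12+c\cos2\pi k_0t$. The last assertion follows by minimizing (4.1) over $k$. ∎

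**Proof of Theorem 4.2:** The intensity $\theta=0$ gives $R_0\ge a^2$. Since $\Theta(s,a)\subset\Theta(s,0)$, the other two terms of (4.2) come from (4.1) with $\delta=a$. Considering $a\ge k^{-2s/3}$ and $a<k^{-2s/3}$ in turn, we see that the right side of (4.2) is at least
$$c(k/n+k^{-4s/3})\ge c\,n^{-4s/(4s+3)}.$$
If $k<k_0$ or $a>1/4$, the risk is bounded below by a constant.

Now let $s\le1$. Take a Jackson kernel $J\in S_k$, for which $\int J=1$ and $\int_{-1/2}^{1/2}y^2J(y)\,dy\le Ck^{-2}$. Put $g=a+J*(\theta-a)_+$. Then $\|g-\theta_a\|_\infty\le Ck^{-s}$, which gives $b(g)\le Ck^{-s}$.

If $a>0$, the same estimate gives $h^2(g,\theta_a)\le Ck^{-2s}/a$. Moreover,
$$(a-\theta(t))_+(\theta(t-y)-a)_+\le|\theta(t)-\theta(t-y)|^2\le|y|^{2s}.$$
Integrating against $J$ shows that $(g-a)(a-\theta)_+\le Ck^{-2s}$. Hence $b(g)\le C\min(k^{-s},k^{-2s}/a)$. Theorem 3.2 and the bound $\|\theta_a-\theta\|\le a$ give the reverse of (4.2). ∎

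From now on $\theta=|\sin\pi t|^\beta$, as in Theorem 4.3, and constants may depend on $\beta$. The classical formula for the Fourier coefficients of $\theta$ is
$$c_j(\theta)=\frac{(-1)^j\,2^{-\beta}\,\Gamma(\beta+1)}{\Gamma(1+\frac\beta2+j)\,\Gamma(1+\frac\beta2-j)}\sim-\frac{\Gamma(\beta+1)\sin(\pi\beta/2)}{2^\beta\pi}\,|j|^{-\beta-1},\tag{4.4}$$
where $\Gamma$ is now the gamma function.

**Lemma 4.3** *If $g$ maximizes $l(\cdot,\theta\,dt)$ over $S_k$, then $\|g-\theta\|_1\ge c\,k^{-1-\beta/2}$.*

**Proof** Put $L=\|g-\theta\|_1$. Since $\theta$ is not a polynomial, we may assume that $k$ is large. We may also assume that $L\le k^{-1-\beta/2}$. From (4.4) and the identity $g-\theta=P_k(g-\theta)+P_k\theta-\theta$ we then get
$$|c_k(g)|\le Ck^{-1-\beta/2},\qquad\|g-\theta\|_\infty\le Ck^{-\beta/2}.\tag{4.5}$$
Let $\kappa=\theta\ln(\theta/g)-\theta+g$, and note that $\kappa\ge(\sqrt\theta-\sqrt g)^2$. We shall bound $\int\kappa$ from both sides.

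*Step 1: the lower bound.* Fix an integer $d>(\beta+1)/2$ and let $\varphi=z^{k+1}(D/N)^d$. Its Fourier coefficients are nonnegative, sum to one, and lie at frequencies between $k+1$ and $(d+1)k+1$. So $\int\varphi g=0$, and $|\int\varphi\theta|\ge ck^{-\beta-1}$ by (4.4).

The bound $|\varphi(t)|\le\min(1,(2N|t|)^{-d})$ gives $\int|\varphi|^2\theta\le Ck^{-\beta-1}$. Writing $h=h(\theta,g)$, we obtain
$$ck^{-\beta-1}\le\int|\varphi||\theta-g|\le Ck^{-(\beta+1)/2}h+h^2.$$
Therefore
$$\int\kappa\ge h^2\ge ck^{-\beta-1}.\tag{4.6}$$

*Step 2: the first frequency at which exactness may fail.* Let $w=(\theta/g)\,dt+\nu$ be the measure of Lemma 2.1. Since $\theta/g$ is integrable, $g$ can vanish only at $t=0$. Jensen's inequality gives $\int\ln(\theta/g)\le\ln\int\theta/g\le0$. So the Fejér–Riesz factor $Q$ of $g$ satisfies
$$|q_0|^2\ge\exp\int\ln\theta=2^{-\beta}.$$
The polynomial $V=z^{k+1}\bar Q^2$ has modulus $g$, frequencies in $[1-k,k+1]$, and top coefficient $\bar q_0^{\,2}$. By exactness,
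$$2^{-\beta}|c_{k+1}(w)|\le\Big|\int V\,(dw-dt)\Big|=\Big|\int\frac Vg\,(\theta-g)\Big|\le L.\tag{4.7}$$

*Step 3: the upper bound.* We test the likelihood equations against an infinitesimal dilation about the zero of $\theta$, in the manner of Pohozaev (1965). Put
$$v=\frac{\sin2\pi t}{2\pi},\qquad u=vg'-\beta g\cos^2\pi t,\qquad\omega=\beta+1-(\beta+2)\sin^2\pi t.$$
Then $v\theta'=\beta\theta\cos^2\pi t$ and $(v\theta)'=\omega\theta$. It follows that $\int\omega\theta=0$ and $\int u=-\int\omega g$. The function $u$ vanishes wherever $g$ does, so $\int u\,d\nu=0$. Integration by parts gives
$$\int u\,dw=-\int v\theta\,\big(\ln(\theta/g)\big)'=\int\omega\theta\ln(\theta/g).$$
The boundary terms vanish because $v\theta=O(|t|^{\beta+1})$ near $0$. Consequently
$$\int\omega\kappa=\int u\,(dw-dt).$$

Now $u\in T_{k+1}$ and $c_{k+1}(u)=(k/2-\beta/4)\,c_k(g)$. By exactness, (4.5) and (4.7),
$$\Big|\int\omega\kappa\Big|\le(k+\beta)\,|c_k(g)|\,|c_{k+1}(w)|\le Ck^{-\beta/2}L.$$
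On $E=[1/4,3/4]$ the function $g$ is bounded below, by (4.5), and $\kappa\le(\theta-g)^2/g$. Hence $\int_E\kappa\le Ck^{-\beta/2}L$. Since $\omega\ge\beta/2$ off $E$ and $\omega\ge-1$ on $E$, we conclude that $\int\kappa\le Ck^{-\beta/2}L$. Comparison with (4.6) proves the lemma. ∎

**Proof of Theorem 4.3:** Let $K=\lfloor\varepsilon n^{1/(\beta+3)}\rfloor$ with $\varepsilon$ small. It is enough to show that, with probability tending to one, the error is at least $c\sqrt{K/n}$ for all $k$ simultaneously.

For $k\le K$, apply Lemma 4.1 with $x=K$ to the polynomial $g$ of Lemma 4.3 and its exact measure. With probability at least $1-2Ke^{-K}$, for all these $k$,
$$\|\hat\theta^{\,n}_{k,0}-\theta\|\ge cK^{-1-\beta/2}-C\sqrt{K/n}.$$
The right side exceeds $\sqrt{K/n}$ if $\varepsilon$ is small enough.

For $k>K$, put $m=\lfloor K/2\rfloor$ and $Z=\|P_m\mu_n-P_m\theta\|^2$. Apply (3.4) with $a=0$, $g=P_m\theta$ and $\varphi\in T_m$. By (2.4) and (4.4),
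$$\sqrt Z\le C\|\hat\theta^{\,n}_{k,0}-P_m\theta\|\le C\|\hat\theta^{\,n}_{k,0}-\theta\|+CK^{-\beta-1/2}.$$
The last term is $o(\sqrt{K/n})$ because $\beta>1$. The variable $Z$ does not depend on $k$. Let $D_m$ be the Dirichlet kernel of $P_m$. The moment formulas for Poisson integrals give $EZ=(2m+1)n^{-1}\int\theta$ and
$$\operatorname{Var}Z=\frac{(2m+1)^2}{n^3}\int\theta+\frac2{n^2}\iint D_m(t-y)^2\theta(t)\theta(y)\,dt\,dy=O(m/n^2).$$
By Chebyshev's inequality $Z\ge cK/n$ with probability tending to one, and the theorem follows. ∎

## Bibliography

Agarwal, R., Chen, Z. and Sarma, S.V., (2017), *A novel nonparametric maximum likelihood estimator for probability density functions*, IEEE Trans. Pattern Anal. Mach. Intell. 39, 1294–1308.

Baraud, Y. and Birgé, L., (2018), *Rho-estimators revisited: general theory and applications*, Ann. Stat. 46, 3767–3804.

Barron, A.R. and Sheu, C.-H., (1991), *Approximation of density functions by sequences of exponential families*, Ann. Stat. 19, 1347–1369.

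Birgé, L. and Massart, P., (1993), *Rates of convergence for minimum contrast estimators*, Probab. Theory Related Fields 97, 113–150.

Birgé, L. and Massart, P., (1998), *Minimum contrast estimators on sieves: exponential bounds and rates of convergence*, Bernoulli 4, 329–375.

Blum, A. and Kalai, A., (1999), *Universal portfolios with and without transaction costs*, Machine Learning 35, 193–205.

Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N., (2026), *Ratio covers of convex sets and optimal mixture density estimation*, arXiv:2602.16142.

de Montricher, G.F., Tapia, R.A. and Thompson, J.R., (1975), *Nonparametric maximum likelihood estimation of probability densities by penalty function methods*, Ann. Stat. 3, 1329–1348.

Denisov, S., (2016), *The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,1/w\in L^\infty(\mathbb T)$*, arXiv:1611.00267.

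Eggermont, P.P.B. and LaRiccia, V.N., (1999), *Optimal convergence rates for Good's nonparametric maximum likelihood density estimator*, Ann. Stat. 27, 1600–1615.

Fernández-Durán, J.J., (2004), *Circular distributions based on nonnegative trigonometric sums*, Biometrics 60, 499–503.

Garnett, J.B., (1981), *Bounded analytic functions*, Academic Press, New York.

Grenander, U., (1981), *Abstract inference*, Wiley, New York.

Kaji, T., (2026), *The Hellinger bounds on the Kullback–Leibler divergence and the Bernstein norm*, arXiv:2601.17860.

Kallianpur, G. and Selukar, R.S., (1989), *Estimation of Hilbert space valued parameters by the method of sieves*, Technical Report 278, Center for Stochastic Processes, University of North Carolina.

Karr, A.F., (1987), *Maximum likelihood estimation in the multiplicative intensity model via sieves*, Ann. Stat. 15, 473–490.

Kutoyants, Yu.A., (1998), *Statistical inference for spatial Poisson processes*, Springer, New York.

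Pohozaev, S.I., (1965), *Eigenfunctions of the equation $\Delta u+\lambda f(u)=0$*, Soviet Math. Dokl. 6, 1408–1411.

Wong, W.H. and Shen, X., (1995), *Probability inequalities for likelihood ratios and convergence rates of sieve MLEs*, Ann. Stat. 23, 339–362.

Zygmund, A., (1968), *Trigonometric series*, Vols. I and II, Cambridge University Press.
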